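\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{Near-Optimal Gaussian Approximation of Expected Suprema\\ over Convex Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal inequalities usually locate the expected supremum of an empirical process only up to a multiplicative constant. We ask how far it is from the expected supremum of the Gaussian process with the same covariance. The data are i.i.d., and the functions are bounded by one and multiplied by a variable with $q>2$ finite moments, which may depend on the design. For every convex class with fat-shattering dimension $O(\eps^{-\alpha})$, $0<\alpha<2$, we determine up to a power of $\ln n$ the largest additive error over all such distributions, all subclasses and all drifts. If the dimension has exact order $\eps^{-\alpha}$, the error for averages is $n^{-\min\{1/\alpha,\,1-1/q\}}$ up to logarithms. For bounded multipliers and $\alpha\le1$, this is the one-dimensional Berry--Esseen rate, although the class is infinite-dimensional and the covariance is unrestricted. Without convexity we prove an upper bound with exponent $\min\{1-\alpha/4,\,1-1/q\}$, which is optimal when $\alpha q\le4$. The proof chains the remainder in Lindeberg's method along the resolvents of a reversible Markov chain on the index set.
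\end{abstract}

\section{Introduction and Motivation}
Let $(\xi_i,W_i)$, $i\ge1$, be i.i.d.\ with law $P$ on $\R\times\cW$. For a class $\cF$ of measurable functions from $\cW$ to $[-1,1]$, write
\[
X_i(f)=\xi_if(W_i)-\E[\xi f(W)],\qquad \bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad \mathcal E_n(\cF)=\E\sup_{f\in\cF}|\bar X_n(f)|.
\]
Any empirical process with envelope $F$ has this form: take $\xi=F(W)$ and divide the functions by $F$. Another example is the modulus that governs least squares over a regression model $\mathcal M$ with truth $\mu_0$ and errors satisfying $\E[\xi\mid W]=0$:
\begin{equation}\label{eq:phi}
\phi_n(\delta)=\E\sup_{\mu\in\mathcal M:\,\|\mu-\mu_0\|_{L_2(P)}\le\delta}\Big|\frac1n\sum_{i=1}^n\xi_i(\mu-\mu_0)(W_i)\Big|.
\end{equation}

For $p$ functions with variances at most $\sigma^2$ and $\|\xi\|_q\le B$, \citet{KP} proved
\begin{equation}\label{eq:KP}
\mathcal E_n(\cF)\lesssim\sigma\sqrt{\frac{\ln(2p)}n}+B\Big(\frac{\ln(2p)}n\Big)^{1-1/q}.
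\end{equation}
\citet{BK} sharpened this bound and asked for the exact worst-case order, and \citet{Chang} supplied further matching lower bounds. The aim stated by Basu and Kuchibhotla is to understand infinite suprema such as \eqref{eq:phi} when the errors are heavy-tailed and depend on the design.

The first term of \eqref{eq:KP} is a worst-case substitute for $n^{-1/2}\E\sup_\cF|G_P|$, where $G_P$ is the centered Gaussian process with the covariance of $X_1$. This suggests a finer question. Does the second term bound the \emph{distance} from $\mathcal E_n(\cF)$ to the Gaussian value, and what takes its place for an infinite class? An answer evaluates $\mathcal E_n(\cF)$ for each individual distribution, from both sides and with leading constant one.

The usual reduction to finite classes does not answer this. Chaining bounds a supremum by a sum of maxima, and that inequality cannot be applied to a difference of two suprema. The standard alternative is to pass to a single net \citep{CCK}. Suppose the entropy is $\eps^{-\alpha}$ and $\xi$ is bounded. Even with an error of the best possible order $\ln(2p)/n$ for $p$ functions, a single net gives only
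\begin{equation}\label{eq:net}
\min_{\eps}\big\{\eps^{-\alpha}/n+\eps^{1-\alpha/2}/\sqrt n\big\}\asymp n^{-2/(2+\alpha)}.
\end{equation}

We show that the true error is polynomially smaller. Let $\cC$ be a convex class of $[-1,1]$-valued functions with fat-shattering dimension $O(\eps^{-\alpha})$, $0<\alpha<2$, and let $\|\xi\|_q\le B$ with $2<q\le\infty$. Then, for every countable $\cF\subseteq\cC$,
\begin{equation}\label{eq:intro}
\Big|\E\sup_{f\in\cF}\bar X_n(f)-\frac1{\sqrt n}\E\sup_{f\in\cF}G_P(f)\Big|\le C(q,\cC)\,B\,n^{-\min\{1/\alpha,\,1-1/q\}}\ln^8(en).
\end{equation}
The subclass $\cF$ need not be convex, and nothing else is assumed about $P$. The exponent is optimal for \emph{every} convex class whose dimension has exact order $\eps^{-\alpha}$. For example, if $\alpha=1$ and $\xi$ is bounded, the error for $\sqrt n\,\bar X_n$ is $n^{-1/2}$ up to logarithms, where \eqref{eq:net} gives $n^{-1/6}$.

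Section~\ref{sec:problem} defines the worst-case error and gives two reductions. Section~\ref{sec:bounded} treats bounded functions and contains the main idea. Section~\ref{sec:q} gives the upper and lower bounds under a moment condition and compares them with earlier work. Section~\ref{sec:end} lists what remains open. All proofs are in the supplement.

\section{Problem Description}\label{sec:problem}
Throughout, a class is a nonempty set of measurable functions with values in $[-1,1]$, and $2<q\le\infty$. The letter $C$ denotes a universal constant and $C_q$ a constant depending only on $q$, unless stated otherwise.

For a finite class $\cF$ and integrable random vectors $U,U'$ in $\R^\cF$, define
\[
\dd(U,U')=\sup_{a\in\R^\cF}\Big|\E\max_{f\in\cF}\{a(f)+U(f)\}-\E\max_{f\in\cF}\{a(f)+U'(f)\}\Big|.
\]
We call $a$ a drift. The quantity $\dd$ is a positively homogeneous pseudometric on laws, and $\dd(U,U')\le\E\|U-U'\|_\infty$ under any coupling. It is subadditive over sums of independent vectors, because an independent summand can be absorbed into the drift. Our object is
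\[
\Delta_{n,q}(\cC,B)=\sup\big\{\dd\big(\bar X_n|_\cF,\;n^{-1/2}G_P|_\cF\big):\ \cF\subseteq\cC\text{ finite},\ \|\xi\|_{L_q(P)}\le B\big\}.
\]
By monotone convergence, a bound on $\Delta_{n,q}$ also applies to countable subclasses whenever one of the two expected suprema is finite. If $\cC$ is symmetric, suprema of absolute values are covered by passing to $\cF\cup(-\cF)$.

Let $N(\eps,\cC)$ be the least number of sets of sup-norm diameter at most $2\eps$ that cover $\cC$. Put
\[
H_\cC(\eps)=\ln\big(3N(\eps,\cC)\big),\qquad K_\cC(\eps)=\min\big\{\ln(3|\cC|),\ H_{\conv\cC}(\eps)\big\}.
\]
Then $1\le H_\cC\le K_\cC$, and $H_\cC=K_\cC$ if $\cC$ is convex.

The fat-shattering dimension $\fat(\eps)$ of $\cC$ is the largest $d$ for which there are points $w_1,\dots,w_d$ and levels $b_1,\dots,b_d$ with the following property: for each $\sigma\in\{\pm1\}^d$, some $f\in\cC$ satisfies $\sigma_i(f(w_i)-b_i)\ge\eps$ for all $i$. Write
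\[
V(\eps)=1+\fat(\eps),\qquad J=\int_0^1\sqrt{V(\eps)\ln(e/\eps)}\,d\eps.
\]
The condition $\fat(\eps)=O(\eps^{-\alpha})$ is equivalent to the same bound on the uniform $L_2$ entropy \citep{RV}.

The first reduction removes both the heavy tails and the fixed sample size. Let $\nu$ be a measure of finite mass $\Lambda$, and let $\Pi$ be a Poisson process with intensity $\nu$. Put $S_\nu(f)=\int f\,d(\Pi-\nu)$, and let $G^\nu$ be the isonormal Gaussian process on $L_2(\nu)$. These two processes have the same covariance.

\begin{theorem}\label{thm:red1}
Let $\rho$ be nondecreasing on $[0,n]$. Suppose that $\dd(S_\nu|_\cF,G^\nu|_\cF)\le\rho(\Lambda)$ for every $\nu$ of mass $\Lambda\le n$ and every finite class $\cF$, on any space, with $H_\cF\le H_\cC$ and $K_\cF\le K_\cC$. Then
\[
n\,\Delta_{n,q}(\cC,B)\le CB\Big(\int_0^1\sqrt{H_\cC(\eps)}\,d\eps+\sum_{j\ge0}2^j\rho(n2^{-jq})\Big).
\]
For $q=\infty$ the sum is read as $\rho(n)$.
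\end{theorem}

The second reduction shows that the sup norm need only be taken over polynomially many points.

\begin{theorem}\label{thm:red2}
Let $E_m=\sup\{\sqrt m\,\Delta_{m,q}(\cC|_{\cW_0},1):\cW_0\subseteq\cW,\ |\cW_0|\le4m^2\}$. Then
\[
\sqrt n\,\Delta_{n,q}(\cC,B)\le CB\Big(\frac J{\sqrt n}+\sum_{k\ge0}E_{2^kn}\Big).
\]
\end{theorem}

Both reductions are proved in Section~\ref{pf:2}.

\section{Bounds under Bounded Envelope}\label{sec:bounded}
The following comparison underlies all our upper bounds.

\begin{theorem}\label{thm:core}
Let $\nu$ have finite mass $\Lambda$, let $\cF$ be a finite class, and write $H=H_\cF$ and $K=K_\cF$. For every $0<\delta\le1$,
\begin{equation}\label{eq:core1}
\dd(S_\nu,G^\nu)\le C\ln^4\big(e+\Lambda+H(\delta)\big)\int_0^1\min\{K(\eps),H(\delta)\}\,d\eps+C\sqrt\Lambda\int_0^\delta\sqrt{H(\eps)}\,d\eps.
\end{equation}
The first term can be omitted when $\delta=1$. Consequently,
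\begin{equation}\label{eq:core2}
\dd(S_\nu,G^\nu)\le C\ln^4(e+\Lambda)\int_0^1\min\big\{K(\eps),\sqrt{\Lambda K(\eps)}\big\}\,d\eps.
\end{equation}
\end{theorem}

The proof, in Section~\ref{pf:3}, rests on the three lemmas below. They concern a finite class $T$, which will be a net of $\cF$.

\subsection{A smooth maximum and its Markov chain}
For $w\in\cW$, let $v_w=(t(w))_{t\in T}\in\R^T$. Set
\[
\beta=e+\Lambda+\ln|T|,\quad M=\lceil2\log_2\beta\rceil,\quad k_*=2M+2,\quad \tau=4k_*(M+1),\quad I=\int_0^1K_T(\eps)\,d\eps.
\]
For $0\le k\le k_*$, choose a partition $\mathcal P_k$ of $T$ into $N(2^{-k},T)$ cells of diameter at most $2^{1-k}$. In particular $\mathcal P_0=\{T\}$. The partitions need not be nested. Give each cell at each level an independent standard exponential variable $\zeta$, and put
\[
Z_t=\tau\sum_{k=1}^{k_*}2^{1-k}\zeta_{k,\mathcal P_k(t)},
\]
where $\mathcal P_k(t)$ is the cell containing $t$. With $G=G^\nu$ independent of $Z$, define for $0\le s\le1$
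\[
\Phi_s(a)=\E\,\frac1\beta\ln\sum_{t\in T}\exp\big\{\beta\big(a_t+\sqrt s\,G(t)+Z_t\big)\big\},\qquad a\in\R^T.
\]

Let $\pi_t(x)=e^{\beta x_t}/\sum_{r\in T}e^{\beta x_r}$. The gradient of $\Phi_s$ is the positive probability vector
\[
p_t(a)=\E\,\pi_t(a+\sqrt s\,G+Z).
\]
Fix $s$ and $a$, write $p=p(a)$, and let $\|\cdot\|_2$ be the norm of $L_2(p)$. Define
\begin{equation}\label{eq:A}
(\cA v)_t=\partial_v\ln p_t(a)=\frac\beta{p_t}\sum_{r\in T}\E[\pi_r\pi_t]\,(v_t-v_r),\qquad v\in\R^T,
\end{equation}
where $\pi$ is evaluated at $a+\sqrt s\,G+Z$. Thus $-\cA$ generates a Markov chain on $T$ that is reversible with respect to $p$.

\begin{lemma}\label{lem:smooth}
For all $s$ and $a$, the following hold.
\begin{itemize}
\item[(a)] $0\le\Phi_0(a)-\max_ta_t\le CM^2I$.
\item[(b)] Each function $p_t(\cdot)$ is log-concave on $\R^T$.
\item[(c)] $\|\cA v_w\|_\infty\le1/(M+1)$ for every $w\in\cW$.
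\end{itemize}
\end{lemma}

The error in Lindeberg's method is an average, over $v=v_w$, of the Taylor remainder
\[
\cR(v)=\Phi_s(a+v)-\Phi_s(a)-\nabla\Phi_s(a)\cdot v-\tfrac12\,v\cdot\nabla^2\Phi_s(a)v.
\]
Log-concavity lets us bound it along a path of our choice.

\begin{lemma}\label{lem:path}
Let $\gamma$ be a piecewise linear path from $0$ to $v$ in $\R^T$ along which $\|\cA\gamma(x)\|_\infty\le1$. Then
\[
|\cR(v)|\le2\int\|\gamma'(x)\|_\infty\,\|\cA\gamma(x)\|_2^2\,dx.
\]
\end{lemma}

\subsection{Chaining along resolvents}
The quantity $\|\cA v\|_2^2$ is the Fisher information of the family $p(\cdot)$ in the direction $v$. Along the straight path to $v_w$, it reflects the finest detail of $T$ over the whole length of the path. We want a path that covers most of the distance while the information is small.

For $\lambda>0$, let
\[
R_\lambda=\lambda(\lambda+\cA)^{-1}=\int_0^\infty\lambda e^{-\lambda x}e^{-x\cA}\,dx,\qquad D_\lambda=\mathrm{Id}-R_\lambda.
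\]
Then $R_\lambda$ is a stochastic matrix, reversible with respect to $p$. Let $\eta_\eps(x)=\operatorname{sgn}(x)(|x|-\eps)_+$, applied coordinatewise.

\begin{lemma}\label{lem:info}
For all $a\in\R^T$, $0<s\le1$, $\lambda>0$ and $0<\eps\le2$,
\[
\lambda^2\int\big\|\eta_\eps(D_\lambda v_w)\big\|_2^2\,d\nu(w)\le\frac{C\,K_T(\eps/8)}s.
\]
\end{lemma}

This is the key estimate. At every frequency $\lambda$, the part of $D_\lambda v_w$ that exceeds $\eps$ carries no more information than the entropy at scale $\eps$. Convexity enters only here, because $w\mapsto(R_\lambda v_w)_t$ belongs to $\conv T$. The path is obtained by splitting $v_w$ into dyadic frequencies, thresholding each piece at $\eps$, and letting $\eps$ decrease to zero.

Several ingredients are known. The soft maximum in Lindeberg's method appears in \citet{Chatterjee}. Stabilizing a maximizer by exponential noise is the device of \citet{KV}. Log-concavity of choice probabilities was derived from Pr\'ekopa's theorem by \citet{CN}. The Laplacian form of the Hessian is familiar in semi-discrete optimal transport \citep{KMT}. To our knowledge, Lemma~\ref{lem:info} and its use through Lemma~\ref{lem:path} are new.

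\section{Optimal Bounds under Integrable Envelope}\label{sec:q}
Put
\[
\omega_q(x)=\min\{x^{1-1/q},\,x^{1/2}\}.
\]
The results of this section are proved in Section~\ref{pf:4}. We begin with sup-norm entropy.

\begin{theorem}\label{thm:sup}
For every class $\cC$ and every $n\ge1$,
\[
\Delta_{n,q}(\cC,B)\le C_qB\ln^4(en)\int_0^1\omega_q\Big(\frac{K_\cC(\eps)}n\Big)\,d\eps.
\]
\end{theorem}

For $p$ functions, the right side is at most $C_q\ln^4(en)$ times the second term of \eqref{eq:KP}. So that term does bound the distance to the Gaussian value, up to this factor. For convex classes, the entropy can be replaced by the fat-shattering dimension.

\begin{theorem}\label{thm:main}
For every convex class $\cC$ and every $n\ge1$,
\[
\Delta_{n,q}(\cC,B)\le C_qB\int_0^1\omega_q\Big(\frac{V(\eps)}n\Big)\ln^7\Big(\frac{enV(\eps)}\eps\Big)\,d\eps.
\]
\end{theorem}

The corresponding lower bound holds for each convex class separately.

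\begin{theorem}\label{thm:lower}
Let $\cC$ be convex, let $\eps>0$, and let $d$ be an integer with $1\le d\le\fat(\eps)$. Then
\[
\Delta_{n,q}(\cC,B)\ge\tfrac18B\eps\,\omega_q(d/n).
\]
This bound is realized with zero drift, and the Gaussian value is then the larger one. If $d\le n$, there are also an admissible law, a subclass and a drift for which the empirical value exceeds the Gaussian one by at least $B\eps\,\omega_q(d/n)/250$.
\end{theorem}

\begin{corollary}\label{cor:char}
Let $\cC$ be a convex class with at least two elements and $\fat(\eps)=O(\eps^{-\alpha})$ for some $0<\alpha<2$. Put $U_n=\sup_{0<\eps\le1}\eps\,\omega_q(\fat(\eps)/n)$. Then
\[
\tfrac18BU_n\le\Delta_{n,q}(\cC,B)\le C(q,\cC)\,BU_n\ln^8(en).
\]
Moreover $U_n=O(n^{-\min\{1/\alpha,\,1-1/q\}})$, and this is its exact order if $\fat(\eps)\asymp\eps^{-\alpha}$ as $\eps\downarrow0$.
\end{corollary}

The method also applies without convexity, with a smaller exponent in general.

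\begin{theorem}\label{thm:nonconvex}
Let $\cC$ be any class with $\fat(\eps)\le A\eps^{-\alpha}$ for $0<\eps\le1$, where $0<\alpha<2$. Then
\[
\Delta_{n,q}(\cC,B)\le C(q,A,\alpha)\,B\,n^{-\min\{1-\alpha/4,\,1-1/q\}}\ln^7(en).
\]
If $\alpha q\le4$ and $|\cC|\ge2$, the exponent cannot be improved.
\end{theorem}

For bounded $\xi$ this still improves on \eqref{eq:net}, since $1-\alpha/4>2/(2+\alpha)$ for $0<\alpha<2$.

\subsection{Properties of the bound}
\paragraph{Smooth and shape-constrained classes.} The unit H\"older ball of smoothness $r>d/2$ on $[0,1]^d$ has $\alpha=d/r$. Bounded Lipschitz convex functions on $[0,1]^d$, $d\le3$, have $\alpha=d/2$. Take $\xi=1$. The expected supremum of $\sqrt n\,\bar X_n$ is then within $n^{-1/2}$ of its limit, up to logarithms, when $r\ge d$ in the first case and $d\le2$ in the second. This holds uniformly over all laws of $W$, including singular ones.

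\paragraph{The least squares modulus.} Let $\mathcal M$ be a convex class of $[-\frac12,\frac12]$-valued functions with uniform $L_2$ entropy $O(\eps^{-\alpha})$, $0<\alpha<2$. Suppose that $\mu_0\in\mathcal M$, that $\|\xi\|_q\le B$, and that the suprema in \eqref{eq:phi} can be taken over countable sets. Corollary~\ref{cor:char}, applied to $\mathcal M-\mathcal M$, gives
\[
\phi_n(\delta)=\frac1{\sqrt n}\,\E\sup_{\mu\in\mathcal M:\,\|\mu-\mu_0\|_{L_2(P)}\le\delta}|G_P(\mu-\mu_0)|+O\big(Bn^{-\min\{1/\alpha,\,1-1/q\}}\ln^8(en)\big),
\]
uniformly in $\delta$, $\mu_0$ and $P$. The main term depends on the errors only through their conditional variance.

\paragraph{Distribution functions.} Let $\cC$ be convex and symmetric, and let $\cF\subseteq\cC$ be countable. Put $Y_n=\sqrt n\sup_\cF|\bar X_n|$ and $Y=\sup_\cF|G_P|$, and suppose $\E Y<\infty$. Adding the zero function with a suitable drift gives
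\[
\sup_{y\in\R}\big|\E(Y_n-y)_+-\E(Y-y)_+\big|\le\theta_n:=\sqrt n\,\Delta_{n,q}(\cC,B).
\]
If $Y$ has a density bounded by $b$, difference quotients of step $h$ bound the Kolmogorov distance between $Y_n$ and $Y$ by $bh/2+2\theta_n/h$. The best $h$ gives $2\sqrt{b\theta_n}$. We do not claim that this last rate is sharp.

\subsection{A comparison with earlier work}
For bounded summands, generic chaining with Bernstein's inequality bounds the expected supremum by a constant times the Gaussian value plus $C\gamma_1(\cF,\|\cdot\|_\infty)/n$, where $\gamma_1\lesssim\int H_\cF$ \citep{Talagrand}. For convex classes, Theorem~\ref{thm:sup} has this entropy integral as its remainder, up to $\ln^4(en)$. It is two-sided, and the constant before the Gaussian value is one. The local maximal inequality of \citet[Theorem~2.1]{VW} is one-sided and holds up to a constant. For entropy $\eps^{-\alpha}$, its bound never falls below the order \eqref{eq:net}.

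Additive comparisons for finite index sets go back at least to \citet{Chatterjee}; see also \citet{Sharma}. \citet{CCKK} recently obtained sharp Gaussian approximations over rectangles in $\R^p$ without covariance restrictions. These concern probabilities, for which our bounds are weaker. When transferred to an infinite class through a single net, however, finite-dimensional bounds meet the barrier \eqref{eq:net}.

Couplings of the whole process control more than $\dd$ does. The fast rates of \citet{Kolt} require good Haar approximations of the class, and those of \citet{Zhai} require finite-dimensional Euclidean structure. Corollary~\ref{cor:char} uses only convexity and the fat-shattering dimension.

\section{Conclusions and Future Work}\label{sec:end}
For i.i.d.\ data with $q>2$ envelope moments and a convex class of dimension exponent below two, the fat-shattering dimension determines the worst-case error of the Gaussian approximation to expected suprema, up to logarithms.

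Four questions remain. First, we have not optimized the logarithms; the natural guess for bounded summands is a bound $C\gamma_1(\cF,\|\cdot\|_\infty)/n$ with none. Second, we do not know whether \eqref{eq:intro} holds for all non-convex classes when $\alpha q>4$. Third, our Poissonization uses exchangeability, so the results do not cover non-identically distributed data. Fourth, our methods leave open the optimal rate in Kolmogorov distance.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Near-Optimal Gaussian Approximation of Expected Suprema over Convex Function Classes''
\end{center}

\noindent The published facts (F1)--(F3) used below are stated in Section~\ref{sec:aux}.

\section{Proofs of Results in Section~\ref{sec:problem}}\label{pf:2}
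By homogeneity we take $B=1$. Fix $P$ and a finite $\cF\subseteq\cC$, and restrict all processes to $\cF$.

\subsection{Proof of Theorem~\ref{thm:red1}}
Let $Y_m=\sum_{i\le m}X_i$. Fix a drift $a$ and put $\psi(x)=\max_f\{a(f)+x(f)\}$. This function is convex and $1$-Lipschitz in the sup norm.

By Jensen's inequality, $\E\psi(Y_m)$ is nondecreasing in $m$. Exchangeability gives $\E[Y_l\mid Y_m]=(l/m)Y_m$ for $l\le m$. A second use of Jensen's inequality therefore shows that, for every $m\ge0$, $\E\psi(Y_m)$ lies between $\E\psi(Y_n)$ and $\E\psi((m/n)Y_n)$. Hence
\[
|\E\psi(Y_m)-\E\psi(Y_n)|\le\frac{|m-n|}n\,\E\|Y_n\|_\infty.
\]
If $N'$ is an independent Poisson variable with mean $n$, then (F3) gives
\begin{equation}\label{eq:depois}
\dd(Y_n,Y_{N'})\le n^{-1/2}\,\E\|Y_n\|_\infty\le C\int_0^1\sqrt{H_\cC(\eps)}\,d\eps.
\end{equation}

Split $\R\times\cW$ into $\Omega_0=\{|\xi|\le1\}$ and $\Omega_j=\{2^{j-1}<|\xi|\le2^j\}$, $j\ge1$. Let $\nu_j$ be the restriction of $nP$ to $\Omega_j$. Its mass is at most $n$ for $j=0$, and at most $n2^{-(j-1)q}$ for $j\ge1$. On $\Omega_j$ define
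\[
(\Gamma_jf)(\xi,w)=2^{-j-1}\big(\xi f(w)-\E[\xi f(W)]\big).
\]
The map $\Gamma_j$ is linear and contracts the sup norm. So $\Gamma_j\cF$ is a finite class with $H_{\Gamma_j\cF}\le H_\cC$ and $K_{\Gamma_j\cF}\le K_\cC$. If several functions have the same image, we keep the largest of their drifts.

Since the $X_i$ are centered, we have the identities in law
\[
Y_{N'}(f)=\sum_j2^{j+1}S_{\nu_j}(\Gamma_jf),\qquad \sqrt n\,G_P(f)=\sum_j2^{j+1}G^{\nu_j}(\Gamma_jf),
\]
jointly in $f$. Each series has independent terms and converges in $L_2$. Subadditivity yields
\[
\dd(Y_{N'},\sqrt n\,G_P)\le2\rho(n)+\sum_{j\ge1}2^{j+1}\rho(n2^{-(j-1)q}).
\]
When $q=\infty$, only $\Omega_0$ has positive mass. Adding \eqref{eq:depois} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:red2}}
Write $U_l(Q)$ for $\sqrt l\,\bar X_l$ when the data have law $Q$ and are centered under $Q$. Let $\hat P$ be the empirical law of $4m^2$ observations from $P$, and let $l\in\{m,2m\}$.

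Sample $l$ times from $\hat P$ by drawing indices with replacement. If every draw that repeats an earlier index is replaced by a fresh observation, the result is an i.i.d.\ sample from $P$. The expected number of replacements is at most $l^2/(8m^2)\le1/2$. Given the indices, each replacement changes the uncentered sum by at most $2$ in expected sup norm. By (F3), the two centerings differ by at most $CJ/m$ in expected sup norm. Since $J\ge1$, this coupling satisfies
\[
\E\|U_l(P)-U_l(\hat P)\|_\infty\le\frac1{\sqrt l}+\frac{CJ\sqrt l}m\le\frac{CJ}{\sqrt m}.
\]

Conditionally on $\hat P$, compare $U_m(\hat P)$ and $U_{2m}(\hat P)$ with the same Gaussian process $G_{\hat P}$. Their conditional $\dd$-distance is at most $\|\xi\|_{L_q(\hat P)}(E_m+E_{2m})$. Since $\E\|\xi\|_{L_q(\hat P)}\le1$,
\[
\dd\big(U_m(P),U_{2m}(P)\big)\le\frac{CJ}{\sqrt m}+E_m+E_{2m}.
\]
Sum this over $m=2^kn$, $k\ge0$. For each fixed drift, $\E\psi(U_m(P))\to\E\psi(G_P)$ by the finite-dimensional central limit theorem and boundedness in $L_2$. The claim follows.\qed

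\section{Proofs of Results in Section~\ref{sec:bounded}}\label{pf:3}
\subsection{Proof of Lemma~\ref{lem:smooth}}
(a) The soft maximum exceeds the maximum by between $0$ and $\beta^{-1}\ln|T|\le1$. Also $Z\ge0$. The expected maximum of $N$ standard exponentials is at most $1+\ln N$, so
\[
\E\max_tZ_t\le\tau\sum_{k\ge1}2^{1-k}H_T(2^{-k})\le4\tau I\le CM^2I.
\]

(b) The function $\pi_t$ is log-concave. The vector $\sqrt s\,G+Z$ is a linear image of a vector of independent standard Gaussian and exponential variables, which has a log-concave density. So $p_t$ is a marginal of a jointly log-concave function, and (F1) applies.

(c) Let $v=\pm v_w$, and fix $t\in T$ and $x>0$. Obtain $Z'$ from $Z$ by adding $2x/\tau$ to each of the $k_*$ variables $\zeta_{k,\mathcal P_k(t)}$. At every level, $t$ gains at least as much as any other $r\in T$.

Suppose $k$ is the first level at which $r$ and $t$ lie in different cells. Then $|v_r-v_t|\le2^{2-k}$, while level $k$ alone raises $Z_t-Z_r$ by $x2^{2-k}$. If no level separates $r$ and $t$, then $|v_r-v_t|\le2^{1-k_*}$. In both cases
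\[
(xv_r+Z'_r)-(xv_t+Z'_t)\le Z_r-Z_t+x2^{1-k_*}.
\]
Hence $\pi_t(y+xv+Z')\ge\exp(-\beta x2^{1-k_*})\,\pi_t(y+Z)$ for every $y\in\R^T$.

A standard exponential variable satisfies $\E g(\zeta)\ge e^{-c}\,\E g(\zeta+c)$ for $g\ge0$ and $c\ge0$. Applying this to the $k_*$ shifted variables gives
\[
p_t(a+xv)\ge\exp\big\{-x\big(2k_*/\tau+\beta2^{1-k_*}\big)\big\}\,p_t(a).
\]
Here $2k_*/\tau=1/(2M+2)$. Also $\beta2^{1-k_*}=\beta2^{-2M-1}\le1/(2M+2)$, because $2^M\ge\beta$ and $2^M\ge M+1$. Let $x\downarrow0$ for both signs of $v$.\qed

\subsection{Proof of Lemma~\ref{lem:path}}
Let $u$ be a point of the path, and let $h=\cA u$. By \eqref{eq:A},
\[
\partial_t\cR(u)=p_t(a+u)-p_t(1+h_t).
\]
These numbers sum to zero over $t$, because $\sum_tp_t(\cdot)\equiv1$. Log-concavity gives $p_t(a+u)\le p_te^{h_t}$. Since $|h_t|\le1$,
\[
\partial_t\cR(u)\le p_t(e^{h_t}-1-h_t)\le p_th_t^2.
\]
Therefore $\sum_t|\partial_t\cR(u)|=2\sum_t(\partial_t\cR(u))_+\le2\|\cA u\|_2^2$. Integrate along the path, starting from $\cR(0)=0$.\qed

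\subsection{Proof of Lemma~\ref{lem:info}}
Write $R=R_\lambda$, and let $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ refer to $L_2(\nu)$. For $t\in T$, define the function $u_t(w)=(D_\lambda v_w)_t$. Then
\[
u_t=t-\bar t,\qquad\text{where}\quad\bar t=\sum_{r\in T}R(t,r)\,r\in\conv T.
\]

\paragraph{Step 1: a small family of test functions.} Partition $\conv T$ into $N(\eps/8,\conv T)$ cells of diameter at most $\eps/4$. Group the elements $t\in T$ according to the pair of cells containing $t$ and $\bar t$. Choose one representative in each group, and let $t^*$ be the representative of $t$. Then $\|u_t-u_{t^*}\|_\infty\le\eps/2$.

Put $\varphi_t=\eta_{\eps/2}(u_{t^*})$. The number $N_0$ of distinct functions $\varphi_t$ is at most $\min\{|T|,N(\eps/8,\conv T)^2\}$, so $\ln(2N_0)\le2K_T(\eps/8)$.

At every point, $|\eta_\eps(u_t)|\le|\varphi_t|\le|u_t|$. Moreover $\varphi_t$ has the sign of $u_t$ wherever it is nonzero. Hence
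\begin{equation}\label{eq:Q}
\int\|\eta_\eps(D_\lambda v_w)\|_2^2\,d\nu(w)\le Q:=\sum_tp_t\|\varphi_t\|_\nu^2\le\sum_tp_t\langle\varphi_t,u_t\rangle_\nu.
\end{equation}

\paragraph{Step 2: Gaussian integration by parts.} For $\varphi\in L_2(\nu)$ and $r\in T$,
\begin{equation}\label{eq:ibp}
\E\big[G(\varphi)\,\pi_r(a+\sqrt s\,G+Z)\big]=\sqrt s\sum_{t\in T}\langle\varphi,t\rangle_\nu\,\partial_tp_r(a)=\sqrt s\,p_r\int\varphi(w)(\cA v_w)_r\,d\nu(w).
\end{equation}
Given $(G,Z)$, draw $t_0\in T$ from $\pi(a+\sqrt s\,G+Z)$. Then draw $t_1$ from the nonrandom kernel $R(t_0,\cdot)$. Both $t_0$ and $t_1$ have law $p$. Using \eqref{eq:ibp}, then $p_rR(r,t)=p_tR(t,r)$, and then $R\cA=\lambda D_\lambda$, we obtain
\begin{align*}
\E\,G(\varphi_{t_1})&=\sqrt s\sum_{r,t}p_rR(r,t)\int\varphi_t(w)(\cA v_w)_r\,d\nu(w)\\
&=\sqrt s\sum_tp_t\int\varphi_t(w)(R\cA v_w)_t\,d\nu(w)\\
&=\lambda\sqrt s\sum_tp_t\langle\varphi_t,u_t\rangle_\nu\ \ge\ \lambda\sqrt s\,Q.
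\end{align*}

\paragraph{Step 3: a finite Gaussian maximum.} We may assume $Q>0$. Let $G^*$ be the largest value of $|G(\varphi_t)|/\|\varphi_t\|_\nu$ over those $t$ with $\|\varphi_t\|_\nu>0$. It is a maximum of at most $N_0$ absolute values of standard Gaussians, so $\E(G^*)^2\le C\ln(2N_0)$. By the Cauchy--Schwarz inequality,
\[
\E\,G(\varphi_{t_1})\le\E\big[G^*\|\varphi_{t_1}\|_\nu\big]\le\sqrt{CQ\ln(2N_0)}.
\]
Together with Step 2, this gives $\lambda^2sQ\le CK_T(\eps/8)$. Now use \eqref{eq:Q}.\qed

\subsection{Proof of Theorem~\ref{thm:core}}
Steps 1 and 2 concern an arbitrary finite class $T$.

\paragraph{Step 1: the path.} Fix $a$ and $0<s\le1$. Let $\lambda_j=2^j/\beta$ for $0\le j\le M$, so that $\lambda_M\ge\beta$. We use the identities
\[
\cA R_\lambda=R_\lambda\cA=\lambda D_\lambda,\qquad R_{2\lambda}-R_\lambda=R_\lambda D_{2\lambda}.
\]
In the sup norm, $R_\lambda$ has norm $1$ and $D_\lambda$ has norm at most $2$. In particular,
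\begin{equation}\label{eq:Dsmall}
\|D_\lambda v\|_\infty\le\|\cA v\|_\infty/\lambda.
\end{equation}
On $L_2(p)$, $D_\lambda$ has norm at most $1$, because $\cA$ is self-adjoint and nonnegative.

For $v=v_w$ and $0\le\eps\le2$, define
\[
v^\eps=R_{\lambda_0}v+\sum_{j=1}^MR_{\lambda_{j-1}}\,\eta_\eps(D_{\lambda_j}v).
\]
At $\eps=2$ this equals $R_{\lambda_0}v$. At $\eps=0$ it telescopes to $R_{\lambda_M}v$. The map $\eps\mapsto v^\eps$ is piecewise linear and $M$-Lipschitz in the sup norm. Moreover
\[
\cA v^\eps=\lambda_0D_{\lambda_0}v+\sum_{j=1}^M\lambda_{j-1}D_{\lambda_{j-1}}\eta_\eps(D_{\lambda_j}v).
\]
By \eqref{eq:Dsmall}, each of these $M+1$ terms has sup norm at most $\|\cA v\|_\infty$. Lemma~\ref{lem:smooth}(c) therefore gives $\|\cA v^\eps\|_\infty\le1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:info},
\begin{equation}\label{eq:pathinfo}
\int\|\cA v_w^\eps\|_2^2\,d\nu(w)\le(M+1)\Big(\Lambda\lambda_0^2+\sum_{j=1}^M\lambda_j^2\int\|\eta_\eps(D_{\lambda_j}v_w)\|_2^2\,d\nu(w)\Big)\le\frac{CM^2K_T(\eps/8)}s.
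\end{equation}

Join $0$ to $v$ in three legs.
\begin{itemize}
\item The segment from $0$ to $R_{\lambda_0}v$. Its sup-norm length is at most $1$, and $\|\cA\gamma\|_2\le\lambda_0$ on it.
\item The path $v^\eps$, with $\eps$ decreasing from $2$ to $0$.
\item The segment from $R_{\lambda_M}v$ to $v$. By \eqref{eq:Dsmall}, its length is at most $1/\lambda_M$.
\end{itemize}
On all three legs $\|\cA\gamma\|_\infty\le1$. Since $\Lambda\le\beta$ and $I\ge1$, Lemma~\ref{lem:path} and \eqref{eq:pathinfo} give
\begin{equation}\label{eq:rem}
\int|\cR(v_w)|\,d\nu(w)\le2\Lambda\lambda_0^2+\frac{CM^3}s\int_0^2K_T(\eps/8)\,d\eps+\frac{2\Lambda}{\lambda_M}\le\frac{CM^3I}s.
\end{equation}
The straight path from $0$ to $v_w$ shows that the same integral is at most $2\Lambda$. Both bounds are uniform in $a$.

\paragraph{Step 2: interpolation.} Write $\cR_{s,a}$ to display the parameters of $\cR$, and let
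\[
g(s)=\E\,\Phi_s\big(a+S_{(1-s)\nu}\big).
\]
Then $g(0)=\E\Phi_0(a+S_\nu)$ and $g(1)=\E\Phi_0(a+G)$.

All derivatives of $\Phi_0$ of positive order are bounded. The heat equation reads
\[
\partial_s\Phi_s=\tfrac12\int v_w\cdot\nabla^2\Phi_s\,v_w\,d\nu(w).
\]
The compensated Poisson process has generator
\[
\Phi\mapsto\int\{\Phi(\cdot+v_w)-\Phi-\nabla\Phi\cdot v_w\}\,d\nu(w).
\]
It follows that
\[
g'(s)=-\E\int\cR_{s,\,a+S_{(1-s)\nu}}(v_w)\,d\nu(w).
\]
Use the bound $2\Lambda$ for $s\le1/\beta$ and \eqref{eq:rem} for $s>1/\beta$. This gives $|g(1)-g(0)|\le2+CM^3I\ln\beta$. With Lemma~\ref{lem:smooth}(a) and $M\le4\ln\beta$, we conclude that
\begin{equation}\label{eq:finite}
\dd(S_\nu|_T,G^\nu|_T)\le C\ln^4(e+\Lambda+\ln|T|)\int_0^1K_T(\eps)\,d\eps.
\end{equation}

\paragraph{Step 3: the finest scales.} Partition $\cF$ into $N(\delta,\cF)$ cells of diameter at most $2\delta$. Let $T$ contain one element of each cell, and let $f^*\in T$ lie in the cell of $f$. Then $\ln(3|T|)=H(\delta)$ and $K_T\le\min\{K,H(\delta)\}$. Give each element of $T$ the largest drift in its cell. This shows that
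\[
\dd(S_\nu|_\cF,G^\nu|_\cF)\le\dd(S_\nu|_T,G^\nu|_T)+\E\max_f|S_\nu(f-f^*)|+\E\max_f|G^\nu(f-f^*)|.
\]

The differences $f-f^*$ are bounded by $2\delta$, and their covering number at scale $\eps$ is at most $N(\min\{\eps,\delta\},\cF)^2$. Dudley's inequality bounds the Gaussian expectation by $C\sqrt\Lambda\int_0^\delta\sqrt{H(\eps)}\,d\eps$.

For the Poisson expectation, symmetrize by subtracting an independent copy. The result is a Rademacher sum over a Poisson$(2\Lambda)$ number of points. Dudley's inequality, applied conditionally on these points, gives the same bound. Now \eqref{eq:finite} proves \eqref{eq:core1}. If $\delta=1$, then $T$ is a singleton and $\dd(S_\nu|_T,G^\nu|_T)=0$.

It remains to prove \eqref{eq:core2}. If $\Lambda<\ln3$, then $K>\Lambda$ everywhere and the choice $\delta=1$ suffices. Otherwise the set $\{\delta\in(0,1]:K(\delta)\le\Lambda\}$ contains $1$. Let $\delta$ approach the infimum $\delta_*$ of this set from within it. In the first term of \eqref{eq:core1},
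\[
H(\delta)\le\Lambda\qquad\text{and}\qquad\min\{K,\Lambda\}\le\min\{K,\sqrt{\Lambda K}\}.
\]
The limit of the second term is at most $C\int_0^{\delta_*}\sqrt{\Lambda K(\eps)}\,d\eps$. On $(0,\delta_*)$ we have $\sqrt{\Lambda K}\le K$. This proves \eqref{eq:core2}.\qed

\section{Proofs of Results in Section~\ref{sec:q}}\label{pf:4}
\subsection{Proof of Theorem~\ref{thm:sup}}
By \eqref{eq:core2}, Theorem~\ref{thm:red1} applies with
\[
\rho(\Lambda)=C\ln^4(en)\int_0^1\min\big\{K_\cC(\eps),\sqrt{\Lambda K_\cC(\eps)}\big\}\,d\eps.
\]
For a number $K\ge1$ we have $\sqrt K\le n\,\omega_q(K/n)$, which handles the integral of $\sqrt{H_\cC}$. The case $q=\infty$ is now immediate. For $q<\infty$ it suffices to show that
\[
\sum_{j\ge0}2^j\min\big\{K,\ 2^{-jq/2}\sqrt{nK}\big\}\le C_q\,n\,\omega_q(K/n).
\]
If $K\ge n$, the sum is at most $C_q\sqrt{nK}$, because $q>2$. If $K<n$, put $x=(n/K)^{1/q}$. The terms with $2^j\le x$ contribute at most $2xK$. The others contribute at most $C_q\sqrt{nK}\,x^{1-q/2}=C_qxK$. Finally, $xK=n\,\omega_q(K/n)$.\qed

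\subsection{Proof of Theorem~\ref{thm:main}}
Let $|\cW_0|\le4m^2$. The restriction $\cC|_{\cW_0}$ is convex, so (F2) gives $K_{\cC|_{\cW_0}}(\eps)\le CV(\eps/4)\ln^2(em/\eps)$.

Put $\kappa=1/2-1/q>0$, so that $\omega_q(x)=\sqrt x\min\{1,x\}^\kappa$. Note that $\omega_q(cx)\le c\,\omega_q(x)$ for $c\ge1$. Theorem~\ref{thm:sup} and a change of variable give
\[
E_m\le C_q\int_0^1\sqrt{V(\eps)}\,\min\{1,V(\eps)/m\}^\kappa\ln^6(em/\eps)\,d\eps.
\]

Fix $\eps$, write $V=V(\eps)$, and sum over $m=2^kn$. Terms with $2^kn<V$ occur only if $V>n$, and there are at most $C\ln(eV)$ of them. In the remaining terms, the factor $(V/m)^\kappa$ decays geometrically. Hence
\[
\sum_{k\ge0}\min\Big\{1,\frac V{2^kn}\Big\}^\kappa\ln^6\Big(\frac{e2^kn}\eps\Big)\le C_q\min\Big\{1,\frac Vn\Big\}^\kappa\ln^7\Big(\frac{enV}\eps\Big).
\]
Apply Theorem~\ref{thm:red2}. The term $J/\sqrt n$ is absorbed because $n^{-1/2}\le\min\{1,V/n\}^\kappa$.\qed

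\subsection{Proof of Theorem~\ref{thm:lower}}
Take shattered points $w_1,\dots,w_d$ with levels $b\in\R^d$. Consider the convex hull in $\R^d$ of the $2^d$ vectors of values that witness the shattering. Its support function at $u$ is at least $\langle u,b\rangle+\eps\|u\|_1$, so it contains $b+[-\eps,\eps]^d$. Since $\cC$ is convex, there are $f_\sigma\in\cC$ with
\[
f_\sigma(w_i)=b_i+\eps\sigma_i,\qquad\sigma\in\{\pm1\}^d.
\]

Let $W$ be uniform on the $d$ points. For $0<z\le1$, put $x=Bz^{-1/q}$. Independently of $W$, let $\xi$ equal $\pm x$ with probability $z/2$ each, and $0$ otherwise. Then $\|\xi\|_q=B$. Put
\[
\mu=\frac{nz}d,\qquad Y_i=\sum_{l\le n}\xi_l\mathbf 1\{W_l=w_i\}.
\]
Then $n\bar X_n(f_\sigma)=\sum_i(b_i+\eps\sigma_i)Y_i$. In the Gaussian counterpart, the $Y_i$ are replaced by independent $N(0,\mu x^2)$ variables. In both cases $\sum_ib_iY_i$ has mean zero.

First take zero drift and $z=\min\{1,d/(4n)\}$, so that $\mu\le1/4$. We have $\E|Y_i|\le\mu x\le x\sqrt\mu/2$. So the Gaussian expected maximum exceeds the empirical one by at least
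\[
\frac{\eps d}n\,x\sqrt\mu\,\Big(\sqrt{2/\pi}-\frac12\Big)\ge\frac{B\eps}4\sqrt{\frac dn}\,z^{1/2-1/q}\ge\frac{B\eps}8\,\omega_q(d/n).
\]

Now let $d\le n$. Take $z=d/(100n)$, so that $\mu=1/100$, and use the drift $a(f_\sigma)=-\eps x\sum_i\sigma_i/(2n)$. The expected maximum equals
\[
\frac{\eps d}n\,\E|Y_1-x/2|=\frac{\eps d}n\Big(\frac x2+2\,\E(Y_1-x/2)_+\Big).
\]
In the empirical case, $\mathbb P(Y_1=x)\ge\mu(1-\mu)/2$, so $\E(Y_1-x/2)_+\ge0.0024\,x$. In the Gaussian case, this expectation equals $(x/10)\,\E(N(0,1)-5)_+<10^{-7}x$. The empirical value therefore exceeds the Gaussian one by at least $\eps dx/(250n)\ge B\eps\,\omega_q(d/n)/250$.\qed

\subsection{Proof of Corollary~\ref{cor:char}}
The lower bound is Theorem~\ref{thm:lower}. In the rest of this proof, constants may depend on $q$ and $\cC$.

There is $\eps_0\in(0,1]$ with $\fat(\eps_0)\ge1$, so $U_n\ge\eps_0\,\omega_q(1/n)\ge\eps_0/n$. The function $\omega_q$ is concave and vanishes at zero, so it is subadditive. Thus
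\[
\omega_q(V(\eps)/n)\le U_n/\eps_0+U_n/\eps.
\]
Split the integral in Theorem~\ref{thm:main} at $\eps_n=n^{-1/(2-\alpha)}$. The range $\eps\ge\eps_n$ contributes at most $CU_n\ln^8(en)$. The range $\eps<\eps_n$ contributes at most
\[
\frac C{\sqrt n}\int_0^{\eps_n}\eps^{-\alpha/2}\ln^7(en/\eps)\,d\eps\le\frac{C\ln^7(en)}n\le CU_n\ln^7(en).
\]

Finally, the function $\eps\mapsto\eps\,\omega_q(\eps^{-\alpha}/n)$ increases on $(0,n^{-1/\alpha}]$ and is monotone on $[n^{-1/\alpha},1]$. Its values at the ends of the latter interval are $n^{-1/\alpha}$ and $n^{-(1-1/q)}$. Together with $U_n\ge\eps_0\,\omega_q(1/n)$, this gives both claims about the order of $U_n$.\qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}
Here constants may depend on $q$, $A$ and $\alpha$. In particular $J\le C$.

Suppose that $\conv\cC$ shatters $w_1,\dots,w_d$ at scale $\eps$. With independent random signs $\sigma_i$, (F3) gives
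\[
\eps d\le\E\sup_{f\in\cC}\sum_i\sigma_if(w_i)\le C\sqrt d.
\]
So $\conv\cC$ has fat-shattering dimension at most $C\eps^{-2}$. Let $|\cW_0|\le4m^2$ and $\ell=\ln(em)$. By (F2), the class $\cC|_{\cW_0}$ satisfies
\[
H(\eps)\le C\eps^{-\alpha}\ln^2(em/\eps),\qquad K(\eps)\le C\eps^{-2}\ln^2(em/\eps).
\]

For $1\le\Lambda\le m$, apply \eqref{eq:core1} with $\delta=\Lambda^{-1/2}$. Then $H(\delta)\le C\Lambda^{\alpha/2}\ell^2$. Splitting the first integral at $\eps=\Lambda^{-\alpha/4}$ bounds it by $C\Lambda^{\alpha/4}\ell^2$. The second term is at most $C\Lambda^{\alpha/4}\ell$. For $\Lambda<1$, take $\delta=1$.

Thus Theorem~\ref{thm:red1} applies at sample size $m$ with $\rho(\Lambda)=C\ell^6\min\{\Lambda^{\alpha/4},\Lambda^{1/2}\}$. Put $c=\max\{\alpha/4,1/q\}<1/2$. For $q<\infty$, at most $C\ell$ indices $j$ satisfy $2^j\le m^{1/q}$, and each contributes at most $C\ell^6m^c$. The remaining indices contribute at most $C\ell^6m^{1/q}$ in total. For $q=\infty$ there is a single term. In both cases $E_m\le Cm^{c-1/2}\ell^7$, and Theorem~\ref{thm:red2} gives the upper bound.

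For the last claim, choose two elements of $\cC$ whose values at some point differ by $2\eps>0$. The proof of Theorem~\ref{thm:lower} with $d=1$ applies to this pair without convexity. It gives $\Delta_{n,q}(\cC,B)\ge B\eps\,n^{-(1-1/q)}/8$, which matches the upper exponent when $\alpha q\le4$.\qed

\section{Auxiliary Results}\label{sec:aux}
\begin{itemize}
\item[(F1)] If $g(x,y)$ is log-concave on $\R^k\times\R^l$, then $x\mapsto\int g(x,y)\,dy$ is log-concave \citep{Prekopa}.

\item[(F2)] For a class $\cC$, a set $\cW_0$ of at most $m$ points, and $0<\eps\le1$,
\[
H_{\cC|_{\cW_0}}(\eps)\le CV(\eps/4)\ln^2(em/\eps).
\]
This is due to \citet{ABCH}; see \citet[Theorem~12.8]{AB}. When $m<\fat(\eps/4)$, it follows from the trivial bound $N(\eps,\cC|_{\cW_0})\le(2/\eps)^m$.

\item[(F3)] For fixed reals $x_i$, fixed points $w_i$ and independent random signs $\sigma_i$,
\[
\E\sup_{f\in\cC}\Big|\sum_{i\le m}\sigma_ix_if(w_i)\Big|\le C\Big(\sum_{i\le m}x_i^2\Big)^{1/2}\min\Big\{J,\ \int_0^1\sqrt{H_\cC(\eps)}\,d\eps\Big\}.
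\]
This is Dudley's inequality in $L_2(Q)$, where $Q$ is the probability measure proportional to $\sum_ix_i^2\delta_{w_i}$. The bound by $J$ also uses the theorem of \citet{MV}: for every probability measure $Q$ and $0<\eps<1$, the logarithm of the $\eps$-covering number of $\cC$ in $L_2(Q)$ is at most $C\fat(c\eps)\ln(2/\eps)$, with $c>0$ universal. By symmetrization, for finite $\cF\subseteq\cC$,
\[
\E\max_{f\in\cF}\Big|\sum_{i\le m}X_i(f)\Big|\le C\sqrt m\,\|\xi\|_2\min\Big\{J,\ \int_0^1\sqrt{H_\cC(\eps)}\,d\eps\Big\}.
\]
\end{itemize}

\end{document}
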